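# Global Solutions of Scalar Variational Models by Local Descent on Ordered Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar variational models with a convex regularizer and a nonconvex data term can be minimized globally by convex relaxation, whereas gradient descent stops at local minima. We show that descent itself becomes a global method when it acts on an ordered stack of copies of the unknown, joined by springs and pinned at the ends of the label range. For every lower semicontinuous submodular energy that is bounded below and integrable over the constants, the stack energy satisfies a global gradient inequality with constant one. Hence every critical stack is a global minimizer. If the energy is also semiconvex, the gradient flow from an ordered stack, with spring stiffness of order $1/\tau$ at time $\tau$, brings the mean energy of the copies to the global infimum at the rate $O(\tau^{-1/2})$. The bound does not involve the dimension, the number of local minima, or the semiconvexity constant. For data terms with Lipschitz derivative, a forward-backward iteration on $N$ copies reaches accuracy $O(N^{-1/2})$ in $O(N^2\log N)$ sweeps. The stack also solves the dual of the convex relaxation. On a torus, for smooth, even, uniformly elliptic regularizers and $C^{1,1}$ data terms that confine the labels, we construct a Lipschitz calibration and show that a $C^1$ calibration need not exist.

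## 1. Introduction.

A variational model is useful to the extent that its minimizers can be computed. For convex energies, descent methods suffice. For nonconvex energies one usually has two options. One can keep descent and accept a result that depends on the initialization, or one can replace the problem by a convex or combinatorial problem of a different form. This paper establishes a third option for a large class of models: ordinary descent, run on several coupled copies of the unknown, finds the global minimum value at a polynomial rate.

### 1.1. Discrete setting.

Simulated annealing [14] is a local dynamics that reaches global minimizers. However, its temperature may decrease only logarithmically, with a constant fixed by the deepest nonglobal well [17]. Deterministic descent methods converge to critical points under mild hypotheses [4], with no guarantee of global optimality.

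Efficient global methods rest on submodularity,

$$F(u\wedge v)+F(u\vee v)\le F(u)+F(v),\tag{1.1}$$

where $\wedge$ and $\vee$ denote the pointwise minimum and maximum. Ishikawa [18] reduced labeling problems with convex priors to a minimum cut. Bach [6] extended the convexification of Lovász [20] to submodular functions of finitely many real variables, and faster algorithms were given in [5]. These methods work on an auxiliary graph or on a convex extension of $F$.

### 1.2. Spatially continuous setting.

Pock, Cremers, Bischof, and Chambolle [25] considered

$$F(u)=\int_\Omega f(x,u,\nabla u)\,dx,\qquad\text{in particular}\quad f(x,t,p)=h(p)+g(x,t),\tag{1.2}$$

where $u$ is scalar and $f$ is convex in $p$ but not in $t$. Using the calibration method [2], they obtained an exact convex relaxation. Later work refined its discretization [22, 23]. Bouchitté and Fragalà [9] proved that there is no duality gap for a wide class of problems. They singled out the existence of an optimal dual field, called a *calibration*, as a main remaining question.

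### 1.3. Contributions.

Normalize the label range to $[0,1]$ and the measure of $\Omega$ to one. A *stack* is a family of functions $U(s)$, $0\le s\le1$, called *sheets*, which increases from $U(0)=0$ to $U(1)=1$. Its energy is

$$E_\varepsilon(U)=\int_0^1F(U(s))\,ds+\frac\varepsilon2\int_0^1\!\!\int_\Omega|\partial_sU|^2\,dx\,ds.\tag{1.3}$$

This functional is in general not convex. Write $F_*=\inf F$, and let

$$G=\int_0^1F(t)\,dt-F_*\tag{1.4}$$

be the mean excess energy of the constant functions. For $f=h+g$ with $h\ge h(0)$, it is at most $\sup g-\inf g$. For lower semicontinuous (l.s.c.) submodular $F$ with $F_*$ and $G$ finite, we prove the following.

- **No spurious critical points (Theorem 3.1).** Every stack of finite energy satisfies
$$E_\varepsilon(U)-\inf E_\varepsilon\le\|\partial_sU\|\;|\partial E_\varepsilon|(U),$$
where $|\partial E_\varepsilon|$ is the $L^2$ slope. No smoothness is needed. For continuous regularizers on finitely many pixels, submodularity is also necessary if nonglobal local minimizers are to be absent for all data terms (Proposition 3.4).

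- **Deterministic annealing (Theorem 4.1).** Let $F$ be semiconvex. Start the flow
$$\partial_\tau U=\varepsilon(\tau)\,\partial_s^2U-\nabla F(U)\tag{1.5}$$
from a stack of finite energy, and halve $\varepsilon$ whenever $\tau$ doubles. Then the mean energy of the sheets is at most $F_*+12\sqrt{G/\tau}+O(\tau^{-1}\log\tau)$.

- **Finitely many sheets (Theorem 5.1).** Let $F$ be $\lambda$-semiconvex. With $N$ sheets and a suitable stiffness, every stationary ordered chain has mean energy at most $F_*+6\sqrt{\lambda G/N}+24\lambda/N$. If the regularizer is convex and $g_t$ is $\lambda$-Lipschitz in $t$, an explicit iteration approaches this bound geometrically. Neither statement involves the number of pixels.

- **Lipschitz calibrations (Theorem 6.1).** On a torus, let $h$ be smooth, even, and uniformly elliptic. Let $g$ and $g_t$ be Lipschitz, with $g_t(x,0)\le0\le g_t(x,1)$. Then the dual problem has a Lipschitz solution. No uniqueness or nondegeneracy of minimizers is assumed, and the regularity is optimal.

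Section 2 describes the closest earlier work. Sections 3 to 6 prove the four results in this order.

## 2. Related work.

The relaxation of [25] minimizes a convex functional $\mathcal F$ over functions $v(x,t)$ that decrease from 1 to 0 in $t$. The superlevel sets of $v$ are subgraphs of an ordered family $U(s)$, and the coarea formula gives

$$\mathcal F(v)=\int_0^1F(U(s))\,ds.\tag{2.1}$$

Thus the first term of (1.3) is convex in the variable $v$. This alone does not help descent in the variable $U$, since for $\varepsilon=0$ all sheets can sit in one local minimum of $F$. The springs repair this. Their energy is also convex in $v$, and when it is finite, a uniformly small change of $v$ causes a proportionally small change of $U$.

Several of our tools have a history. Convexity under interpolation of inverse functions is McCann's displacement convexity [21]. It was applied to one-dimensional phase transition profiles in [1, 10], and rearrangements for submodular potentials appear in [15]. In coding theory, *spatial coupling* lets a chain of monotone recursions escape bad fixed points [19, 27]. The closest precedent for Theorem 3.1 is the work of El-Khatib, Macris, Richardson, and Urbanke [12], who analyzed coupled scalar recursions by displacement convexity. Monotonicity and uniqueness for smooth elliptic equations in cylinders follow from the sliding method [7]. Moser [24] added a term of the same form as our springs in order to construct minimal foliations of tori.

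Here each sheet is an entire variational problem, possibly nonsmooth, and the aim is to minimize it. To our knowledge, the gradient inequality in this generality, the dimension-free bounds, and the use of stacks to produce calibrations are new. For $d=1$, Lipschitz calibrations correspond to $C^{1,1}$ subsolutions of a Hamilton–Jacobi equation. These were constructed by Bernard [8], after the $C^1$ result of Fathi and Siconolfi [13]. Bernard's proof uses the Lax–Oleinik semigroup, which requires a single independent variable.

## 3. Elastic representation.

Let $\Omega$ be a bounded domain, a torus, a finite set, or a finite disjoint union of these, with a probability measure $dx$. Put $X=L^2(\Omega;[0,1])$. All norms are $L^2$ norms. Our standing assumption is:

**(A)** $F:X\to(-\infty,+\infty]$ is l.s.c. and satisfies (1.1), and $F_*$ and $G$ are finite.

We call $F$ *$\lambda$-semiconvex* if $F+\frac\lambda2\|\cdot\|^2$ is convex on $X$.

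The models (1.2) fit this setting. On $W^{1,1}$ they satisfy (1.1) with equality. Since $\wedge$ and $\vee$ are continuous in $L^2$, the l.s.c. envelope inherits (1.1). In particular, let $h\ge h(0)=0$ be convex, and let $g$ be bounded, measurable in $x$, and continuous in $t$. Then the envelope satisfies (A) and has the form

$$F(u)=R(u)+\int_\Omega g(x,u)\,dx,\qquad R\text{ convex, l.s.c., and submodular}.\tag{3.1}$$

This covers the quadratic, total variation, Huber, and Lipschitz regularizers of [25]. Assumption (A) also allows nonlocal regularizers $\iint k(x,y)h(u(x)-u(y))\,dx\,dy$ with $k\ge0$ and l.s.c. $h$ as above. By taking several copies of $\Omega$, it allows several channels coupled through a submodular data term.

The set of stacks is the convex set

$$\mathcal M=\{U\in H^1(0,1;L^2(\Omega)):\ U(0)=0,\ U(1)=1,\ \partial_sU\ge0\}.$$

We extend stacks by 0 for $s<0$ and by 1 for $s>1$. For a stack of finite energy, the *slope* is

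$$|\partial E_\varepsilon|(U)=\limsup_{V\in\mathcal M,\ \|V-U\|\to0}\frac{(E_\varepsilon(U)-E_\varepsilon(V))_+}{\|V-U\|},$$

where the norm is that of $L^2(\Omega\times(0,1))$. We call $U$ *critical* if its slope vanishes. Local minimizers in $L^2$ are critical. For semiconvex $F$, criticality is the usual first-order condition: the directional derivative toward every $V\in\mathcal M$ is nonnegative.

**Theorem 3.1.** *Assume (A) and let $\varepsilon>0$. Every $U\in\mathcal M$ of finite energy satisfies*

$$E_\varepsilon(U)-\inf_{\mathcal M}E_\varepsilon\le\|\partial_sU\|\;|\partial E_\varepsilon|(U).\tag{3.2}$$

*Moreover,*

$$\inf_{\mathcal M}E_\varepsilon\le F_*+e_\varepsilon,\qquad e_\varepsilon=\sqrt{2G\varepsilon}+\varepsilon/2.\tag{3.3}$$

*Thus every critical stack is a global minimizer of $E_\varepsilon$ on $\mathcal M$, and the mean energy of its sheets is at most $F_*+e_\varepsilon$.*

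In the proofs of Theorems 3.1, 4.1, and 5.1 we subtract a constant so that $F_*=0$.

### 3.1. Convexity in the inverse variables.

A *profile of length $\ell$* is a measurable function $S:\Omega\times(0,1)\to[0,\ell]$ that is nondecreasing in its second argument. Define

$$U^S(x,s)=|\{t\in(0,1):S(x,t)<s\}|,\qquad P_\ell(S)=\int_0^\ell F(U^S(s))\,ds.$$

Then $U^S=0$ for $s\le0$ and $U^S=1$ for $s>\ell$. We also have $P_{\theta\ell}(\theta S)=\theta P_\ell(S)$ for $\theta>0$, and

$$t<U^S(x,s)\ \Rightarrow\ S(x,t)<s,\qquad t>U^S(x,s)\ \Rightarrow\ S(x,t)\ge s.\tag{3.4}$$

The first lemma is the convexity of the Lovász extension [20, 6], in the form we need.

**Lemma 3.2.** *If $S,S'$ are profiles of lengths $\ell,\ell'$, then $P_{\ell+\ell'}(S+S')\le P_\ell(S)+P_{\ell'}(S')$.*

*Proof.* We first show that for $v\in X$ and $\eta>0$,

$$P_{\ell+\eta}\big(S+\eta\mathbf 1_{\{t>v(x)\}}\big)\le P_\ell(S)+\eta F(v).\tag{3.5}$$

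We may assume that the right side is finite. Put $U=U^S$. Counting the labels $t\le v$ and $t>v$ separately, we find that the sheets of the new profile are

$$W(s)=U(s)\wedge v+(U(s-\eta)-v)_+=(U(s)\wedge v)\vee U(s-\eta).$$

For $0<s<\eta$ this equals $U(s)\wedge v$. For $\eta<s<\ell+\eta$, submodularity gives

$$F(W(s))+F(U(s-\eta)\wedge v)\le F(U(s)\wedge v)+F(U(s-\eta)).$$

Let $I=\int_0^\ell F(U(s)\wedge v)\,ds$. By (1.1) and $F\ge0$, we have $I\le P_\ell(S)+\ell F(v)<\infty$. Integration yields

$$\int_0^{\ell+\eta}F(W(s))\,ds+I\le I+\eta F(v)+P_\ell(S),$$

which is (3.5).

Now let $\eta=\ell'/n$ and $v_j=U^{S'}((j+r)\eta)$ for $0\le j<n$. By averaging over $r\in(0,1)$, we can choose $r$ so that $\eta\sum_jF(v_j)\le P_{\ell'}(S')$. Put $S'_n=\eta\sum_j\mathbf 1_{\{t>v_j(x)\}}$. Applying (3.5) $n$ times gives

$$P_{\ell+\ell'}(S+S_n')\le P_\ell(S)+P_{\ell'}(S').$$

By (3.4), $|S'_n-S'|\le\eta$ almost everywhere. Hence

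$$U^{S+S'}(s-\eta)\le U^{S+S_n'}(s)\le U^{S+S'}(s+\eta).$$

The bounded monotone map $s\mapsto U^{S+S'}(s)$ is continuous in $L^2$ outside a countable set. So the middle term converges to $U^{S+S'}(s)$ for almost every $s$ as $n\to\infty$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

**Lemma 3.3.** *For $U,V\in\mathcal M$ and $0<\theta<1$, there is $W\in\mathcal M$ with*

$$E_\varepsilon(W)\le(1-\theta)E_\varepsilon(U)+\theta E_\varepsilon(V),\qquad\|W-U\|\le\frac{\theta}{\sqrt{1-\theta}}\,\|\partial_sU\|.\tag{3.6}$$

*Proof.* For almost every $x$, the function $U(x,\cdot)$ is continuous and nondecreasing. For $0<t<1$, let $S(x,t)$ be the largest $s$ with $U(x,s)=t$. This is a profile of length 1, and $U^S=U$. Define $S'$ from $V$ in the same way, and set

$$S_\theta=(1-\theta)S+\theta S',\qquad W=U^{S_\theta}.$$

Lemma 3.2 and homogeneity give $P_1(S_\theta)\le(1-\theta)P_1(S)+\theta P_1(S')$.

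To treat the springs, fix $x$ and omit it from the notation. Let $\nu_U$ be the image of the measure $|\partial_sU|^2ds$ under $U$. Define $\nu_V$ likewise, and put $\nu=(1-\theta)\nu_U+\theta\nu_V$. For $t<t'$, the Cauchy–Schwarz inequality gives

$$\frac{(t'-t)^2}{S(t')-S(t)}\le\nu_U([t,t']),$$

and the same holds for $S'$ and $\nu_V$. Suppose that $W(s)<t<t'<W(s')$. By (3.4) and the convexity of $y\mapsto1/y$,

$$\frac{(t'-t)^2}{s'-s}\le\frac{(t'-t)^2}{S_\theta(t')-S_\theta(t)}\le\nu([t,t']).$$

Therefore $(W(s')-W(s))^2/(s'-s)$ is at most the $\nu$-measure of the open interval $(W(s),W(s'))$. Along any partition these intervals are disjoint. By F. Riesz's characterization of $H^1$, the function $W$ is absolutely continuous on $\mathbb R$, and

$$\int|\partial_sW|^2ds\le\nu([0,1])=(1-\theta)\int|\partial_sU|^2ds+\theta\int|\partial_sV|^2ds.$$

Integrating in $x$ shows that $W\in\mathcal M$ and proves the first inequality of (3.6).

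Finally, $(1-\theta)S\le S_\theta\le(1-\theta)S+\theta$ implies

$$U\Big(\frac{s-\theta}{1-\theta}\Big)\le W(s)\le U\Big(\frac s{1-\theta}\Big).$$

For $0\le s\le1$, the sheet $U(s)$ lies between the same bounds. With $\theta'=\theta/(1-\theta)$ we obtain

$$\|W-U\|^2\le(1-\theta)\int_{\mathbb R}\|U(r)-U(r-\theta')\|^2dr\le(1-\theta)\,\theta'^2\,\|\partial_sU\|^2.$$

This is the second inequality. ∎

*Proof of Theorem 3.1.* Suppose that $E_\varepsilon(V)<E_\varepsilon(U)$. The stack $W$ of Lemma 3.3 satisfies

$$\frac{E_\varepsilon(U)-E_\varepsilon(W)}{\|U-W\|}\ge\sqrt{1-\theta}\;\frac{E_\varepsilon(U)-E_\varepsilon(V)}{\|\partial_sU\|}.$$

Letting $\theta\to0$ and optimizing over $V$ proves (3.2).

For (3.3), take $v\in X$ of finite energy and $0<\ell\le1$. The profile $\ell t+(1-\ell)\mathbf 1_{\{t>v(x)\}}$ defines a stack. For each $x$, its derivative in $s$ equals $1/\ell$ on a set of length $\ell$ and vanishes elsewhere. By (3.5), its energy is at most

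$$\ell G+(1-\ell)F(v)+\frac{\varepsilon}{2\ell}.$$

Let $F(v)\to0$ and choose $\ell=\min\{1,\sqrt{\varepsilon/(2G)}\}$, with $\ell=1$ if $G=0$. ∎

### 3.2. Necessity of the hypotheses.

**Proposition 3.4.** *Let $R:[0,1]^n\to\mathbb R$ be continuous. Then $R$ is submodular if and only if, for all smooth $g_i$ and all $\varepsilon>0$, every local minimizer on $\mathcal M$ of the stack energy of $F(u)=R(u)+\sum_ig_i(u_i)$ is global.*

*Proof.* One direction is Theorem 3.1. Suppose that $R$ is not submodular. Submodularity on a box can be tested two coordinates at a time [26]. Thus there are incomparable points $p,q$, differing in exactly two coordinates, that violate (1.1). After adding an affine function, we may assume for some $\eta>0$ that

$$R(q)=0,\qquad R(p)=\eta,\qquad R(p\wedge q)=R(p\vee q)=10\eta.$$

Choose $r>0$ so that $R\ge\eta/2$ on $B_r(p)$ and no point of $\overline{B_{2r}(p)}$ is comparable with a point of $B_r(q)$. Let

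$$F(u)=R(u)+M\sum_i(u_i-p_i)^2(u_i-q_i)^2.$$

The sum vanishes only at the four points above. So for large $M$ we have $F\ge9\eta$ outside $B_r(p)\cup B_r(q)$.

Let $\mathcal M_p$ be the closed set of stacks that lie in $\overline{B_{2r}(p)}$ for a set of $s$ of measure at least $1/2$. Such stacks never enter $B_r(q)$, so $F\ge\eta/2$ on all their sheets. By the direct method, $E_\varepsilon$ has a minimizer $U$ on $\mathcal M_p$.

Consider stacks that rest at $p$, or at $q$, except on intervals of length $\sqrt\varepsilon$ at both ends. For small $\varepsilon$ they show that $E_\varepsilon(U)\le2\eta$ and $\inf_{\mathcal M}E_\varepsilon<\eta/2$. Hence $U$ is not a global minimizer. Also, $U(s)\in B_r(p)$ on a set of measure at least $7/9$. All stacks sufficiently close to $U$ in $L^2$ therefore belong to $\mathcal M_p$, and $U$ is a local minimizer on $\mathcal M$. ∎

*Remark 3.5.* The ordering cannot be dropped either. Take one pixel, $F(t)=t(1-t)$, and $\varepsilon=2/(9\pi^2)$. The path $(1-\cos3\pi s)/2$ solves the Euler–Lagrange equation. Its energy is three times that of the stack which follows it up to $s=1/3$ and then stays at 1.

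## 4. Gradient flow.

Let $F$ satisfy (A) and be $\lambda$-semiconvex. A *path* is an $H^1$ map $[0,1]\to X$ from 0 to 1, not necessarily ordered, extended by constants as before. Let $\bar E_\varepsilon$ be given by (1.3) on paths and by $+\infty$ elsewhere in $L^2(\Omega\times(0,1))$. This functional is l.s.c. and $\lambda$-semiconvex.

We use the standard theory of such functionals on Hilbert spaces [3, Chapters 2 and 4], [11]. From each point of finite energy there is a unique gradient flow, and it is the limit of the implicit Euler scheme. Along the flow the energy is locally absolutely continuous, and its derivative equals minus the squared slope almost everywhere. This flow is what we mean by (1.5). For quadratic regularization, and away from the label bounds, it is the reaction-diffusion equation

$$\partial_\tau U=\Delta_xU+\varepsilon\,\partial_s^2U-g_t(x,U).$$

We use the schedule

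$$\varepsilon(\tau)=2^{1-j}\quad\text{for }2^j\le\tau<2^{j+1},\quad j=0,1,2,\dots,\tag{4.1}$$

which does not depend on $F$.

**Theorem 4.1.** *Let $F$ satisfy (A) and be semiconvex. Let $U(\tau)$, $\tau\ge1$, be the flow with schedule (4.1), started at a stack with $y_1=E_2(U(1))-F_*<\infty$. Then $U(\tau)\in\mathcal M$ for all $\tau$, and*

$$\int_0^1F(U(\tau,s))\,ds-F_*\le12\sqrt{\frac G\tau}+\frac{y_1+4\log\tau}\tau.\tag{4.2}$$

*If in addition $F$ has compact sublevel sets and a unique minimizer $u_*$, then $U(\tau,s)\to u_*$ in $L^2(\Omega)$ for every $s\in(0,1)$.*

The initial stack $U(x,s)=s$ has $y_1=G+1$. With this choice, $F$ enters (4.2) only through $G$.

**Lemma 4.2.** *For a path $U$ and $0<\eta<1$, define the paths*

$$U^-(s)=U(s)\wedge U(s+\eta),\qquad U^+(s)=U(s-\eta)\vee U(s).$$

*Then $\bar E_\varepsilon(U^-)+\bar E_\varepsilon(U^+)\le2\bar E_\varepsilon(U)$. For every stack $Y$, also $\|U^--Y\|^2+\|U^+-Y\|^2\le2\|U-Y\|^2$.*

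*Proof.* We have $U^-=U$ on $(1-\eta,1)$ and $U^+=U$ on $(0,\eta)$. For $0<s<1-\eta$, the pair $(U^-(s),U^+(s+\eta))$ is obtained by sorting $(U(s),U(s+\eta))$ pointwise. Sorting preserves the sum of the squared derivatives almost everywhere. By (1.1), it does not increase the sum of the values of $F$. Nor does it increase the squared distance to the ordered pair $(Y(s),Y(s+\eta))$. Now integrate in $s$. ∎

*Proof of Theorem 4.1.* An implicit Euler step of size $\sigma$ from a stack $Y$ minimizes $\bar E_\varepsilon+\|\cdot-Y\|^2/(2\sigma)$. If $\sigma\lambda<1$, the minimizer $U$ is unique. By Lemma 4.2, $U^-$ is also a minimizer, so $U(s)\le U(s+\eta)$ for every $\eta$. Thus the scheme preserves the ordering, and so does its limit. Since the energy stays finite, $U(\tau)\in\mathcal M$.

Let $y(\tau)=E_{\varepsilon(\tau)}(U(\tau))$. The slope of $\bar E_\varepsilon$ is at least the slope on $\mathcal M$, and $\|\partial_sU\|^2\le2y/\varepsilon$. Between the switching times, Theorem 3.1 therefore gives

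$$y'\le-\frac{\varepsilon\,(y-e_\varepsilon)_+^2}{2y}\le-\frac\varepsilon2\,(y-2e_\varepsilon)_+ .$$

Since $2/\tau\le\varepsilon(\tau)\le4/\tau$, it follows that

$$(\tau y)'\le2e_{\varepsilon(\tau)}\le2\sqrt{8G/\tau}+4/\tau.$$

At the switching times $y$ can only decrease. Integration yields

$$\tau y(\tau)\le y_1+4\sqrt{8G\tau}+4\log\tau,\tag{4.3}$$

which implies (4.2).

Under the additional hypotheses, $F$ is bounded away from $F_*$ outside every ball around $u_*$. Hence $\|U(\tau,s)-u_*\|\to0$ in measure with respect to $s$. Fix $s\in(0,1)$ and $\delta>0$. For all large $\tau$ there are $s_1<s<s_2$ whose sheets are within $\delta$ of $u_*$. The sheet at $s$ lies between them, so it is within $2\delta$ of $u_*$. ∎

*Remark 4.3.* The exponent in (4.2) is sharp for this flow. For one pixel and $F(t)=t^2(1-t)^2$, every stack satisfies

$$\int_0^1F(U)\,ds\cdot\|\partial_sU\|^2\ge\Big(\int_0^1\sqrt{F(t)}\,dt\Big)^2=\frac1{36}.$$

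By (4.3), $\|\partial_sU\|^2=O(\sqrt\tau)$. So the mean energy is at least $c\,\tau^{-1/2}$ for some $c>0$.

## 5. Numerical algorithms.

We now pass to finitely many sheets. The set $\Omega$ may still be a continuum, or it may be a grid with a submodular regularizer. Sums of convex functions of pairwise differences qualify. The usual isotropic forward-difference total variation is not submodular and is not covered.

### 5.1. Discretization.

Let $F$ satisfy (A) and be $\lambda$-semiconvex with $\lambda>0$. Fix $N\ge2$ and put $K=N+1$. A *chain* is a sequence $0=u_0\le u_1\le\dots\le u_N\le u_K=1$ in $X$. Define

$$A(u)=\sum_{k=1}^K\|u_k-u_{k-1}\|^2,\qquad\mathcal E(u)=\sum_{k=1}^N\big(F(u_k)-F_*\big)+\frac{\lambda K}2A(u).\tag{5.1}$$

We write $\|w-u\|^2=\sum_k\|w_k-u_k\|^2$. A chain of finite energy is *stationary* if the one-sided derivative of $\mathcal E$ toward every other chain is nonnegative.

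### 5.2. Forward-backward algorithm.

Suppose that $F$ has the form (3.1), with $g_t$ being $\lambda$-Lipschitz in $t$. Let $\sigma=1/(5\lambda K)$. Starting from a chain $u^0$ of finite energy, update all sheets $1\le k\le N$ in parallel:

$$u_k^{n+1}=\operatorname{prox}_{\sigma R}\Big(\frac{u^n_{k-1}+3u^n_k+u^n_{k+1}}5-\sigma\,g_t(\cdot,u_k^n)\Big).\tag{5.2}$$

Here $\operatorname{prox}_{\sigma R}(z)$ minimizes $R+\|\cdot-z\|^2/(2\sigma)$ over $X$, which is a convex denoising problem. Apart from the averaging of neighboring sheets, (5.2) is the standard local algorithm for $F$.

**Theorem 5.1.** *Let $F$ satisfy (A) and be $\lambda$-semiconvex, and put $\delta_N=6\sqrt{\lambda G/N}+24\lambda/N$.*

*(i) Every stationary chain satisfies $\frac1N\sum_{k=1}^NF(u_k)\le F_*+\delta_N$.*

*(ii) If $F$ has the form (3.1) and $g_t$ is $\lambda$-Lipschitz in $t$, then the iterates (5.2) are chains, and*

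$$\frac1N\sum_{k=1}^NF(u_k^n)\le F_*+\delta_N+e^{-n/(8K^2)}\,\frac{\mathcal E(u^0)}N.\tag{5.3}$$

The proof builds a nearby competitor by inserting one sheet and resampling the chain. If the springs carry little energy, we insert an almost optimal sheet. If they carry much, we insert a constant sheet, which splits the long springs.

**Lemma 5.2.** *Let $\beta=\sqrt{24\lambda G/K}+24\lambda/K$. For every chain $u$ of finite energy and every $\eta>0$, there is a chain $w$ with $\|w-u\|^2\le A(u)$ and*

$$\mathcal E(w)+\tfrac78\lambda A(u)\le\Big(1-\frac1K\Big)\mathcal E(u)+\beta+\eta.\tag{5.4}$$

*Proof.* Write $A=A(u)$ and take $v\in X$ with $F(v)<\infty$.

*Insertion.* Put $v_0=0$, $v_{K+1}=1$, and $v_k=(u_k\wedge v)\vee u_{k-1}$ for $1\le k\le K$. Then $v_1=u_1\wedge v$, and for $2\le k\le K$,

$$F(v_k)+F(u_{k-1}\wedge v)\le F(u_k\wedge v)+F(u_{k-1}).$$

All terms are finite by (1.1) and $F\ge0$. Summation gives

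$$\sum_{k=1}^KF(v_k)\le\sum_{k=1}^NF(u_k)+F(v).\tag{5.5}$$

Pointwise, $(v_k)$ is the sorted list of $u_0,\dots,u_K,v$, so one gap is split in two. With $b_k=v_k-v_{k-1}$, this means

$$B:=\sum_{k=1}^{K+1}\|b_k\|^2=A-\Gamma(v),\qquad\Gamma(v)=2\sum_{k=1}^K\int_\Omega(v-u_{k-1})_+(u_k-v)_+\,dx.$$

*Resampling.* For $0\le k\le K$, let $w_k=(1-\frac kK)v_k+\frac kKv_{k+1}$. This is a chain. Since $u_{k-1}\le v_k\le u_k\le v_{k+1}$,

$$\|w-u\|^2\le\sum_{k=1}^K\big(\|u_k-v_k\|^2+\|v_k-u_{k-1}\|^2\big)\le A.$$

In $w_1,\dots,w_N$, each of $v_1,\dots,v_K$ receives total weight $1-1/K$. Semiconvexity therefore gives

$$\sum_{k=1}^NF(w_k)\le\Big(1-\frac1K\Big)\sum_{k=1}^KF(v_k)+\frac\lambda8B.\tag{5.6}$$

Next, $w_k-w_{k-1}=(1-\frac{k-1}K)b_k+\frac kKb_{k+1}$. The two coefficients add up to $1+1/K$, and each $b_j$ receives total weight 1 as $k$ varies. By the Cauchy–Schwarz inequality, $A(w)\le(1+1/K)B$. Combining this with (5.5) and (5.6), we obtain

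$$\mathcal E(w)+\tfrac78\lambda A\le\Big(1-\frac1K\Big)\mathcal E(u)+\Big[F(v)+2\lambda A-\frac{\lambda K}2\Gamma(v)\Big].\tag{5.7}$$

*Choice of $v$.* Let $A_0=\sqrt{6G/(\lambda K)}+12/K$, so that $2\lambda A_0=\beta$. If $A\le A_0$, choose $v$ with $F(v)\le\eta$. Then the bracket in (5.7) is at most $\beta+\eta$.

If $A>A_0$, average over the constants $v=t$. The increments $a_k=u_k-u_{k-1}$ are nonnegative and satisfy $\sum_k\int_\Omega a_k\,dx=1$. By the Cauchy–Schwarz inequality,

$$\int_0^1\Gamma(t)\,dt=\frac13\sum_k\int_\Omega a_k^3\,dx\ge\frac{A^2}3.$$

The mean of the bracket is thus at most $G+2\lambda A-\lambda KA^2/6$. This is nonpositive, because

$$\lambda KA^2/6\ge\lambda KAA_0/6\ge2\lambda A+G.$$

So some constant $v$ makes the bracket nonpositive. ∎

*Proof of Theorem 5.1.* Let $w$ be given by Lemma 5.2, and let $0<\alpha\le1$. Since $\mathcal E$ is $\lambda$-semiconvex,

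$$\mathcal E(u+\alpha(w-u))\le\mathcal E(u)+\alpha\Big(\mathcal E(w)-\mathcal E(u)+\frac\lambda2A(u)\Big).\tag{5.8}$$

If $u$ is stationary, the expression in the last parentheses is nonnegative. Then (5.4), with $\eta\to0$, gives $\mathcal E(u)\le K\beta$. Since $K\le3N/2$, we have $K\beta/N\le\delta_N$. This proves (i).

For (ii), the map $t\mapsto\frac35t-\sigma g_t(x,t)$ is nondecreasing. Hence the arguments of the proximal map in (5.2) are ordered in $k$. That map preserves order. Indeed, if $z\le z'$, sorting the two minimizers does not increase the sum of the two objectives, and the minimizers are unique. So the iterates are chains.

Let $\Phi(u)=\mathcal E(u)-\sum_kR(u_k)$ denote the smooth part of the energy. It is $\lambda$-semiconvex, and its gradient has Lipschitz constant at most $\lambda+4\lambda K\le1/\sigma$. The iterate $u^{n+1}$ minimizes

$$\sum_kR(z_k)+\Phi(u^n)+\langle\nabla\Phi(u^n),z-u^n\rangle+\frac1{2\sigma}\|z-u^n\|^2$$

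over $z\in X^N$, and this expression majorizes $\mathcal E(z)$. Consequently, for every chain $z$,

$$\mathcal E(u^{n+1})\le\mathcal E(z)+\frac{\lambda+1/\sigma}2\|z-u^n\|^2\le\mathcal E(z)+3\lambda K\|z-u^n\|^2.$$

Apply Lemma 5.2 to $u^n$, and take $z=u^n+\alpha(w-u^n)$ with $\alpha=1/(8K)$. The last term is then at most $\frac38\alpha\lambda A(u^n)$. By (5.8) and (5.4), with $\eta\to0$,

$$\mathcal E(u^{n+1})-K\beta\le\Big(1-\frac1{8K^2}\Big)\big(\mathcal E(u^n)-K\beta\big).$$

Iterating and dividing by $N$ proves (5.3). ∎

The sheet of least energy satisfies the same bound as the mean, so it can serve as the output.

*Remark 5.3.* Truncated quadratics and interpolated matching costs are typically only Lipschitz in $t$, say with constant $L$. Extend $g$ by its end values and average it over $[t-\rho,t+\rho]$. This changes $F$ by at most $L\rho/2$, and the new $g_t$ is $(L/\rho)$-Lipschitz. Theorem 5.1 then gives any prescribed accuracy $\delta$ with a number of sheets and sweeps polynomial in $1/\delta$.

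## 6. Duality.

Let $\Omega=\mathbb T^d$ and $f=h(p)+g(x,t)$. Following [25, 9], call a Lipschitz field $\phi=(\phi^x,\phi^t)$ on $\mathbb T^d\times[0,1]$ *admissible* if

$$\operatorname{div}\phi=0,\qquad\phi^t\ge h^*(\phi^x)-g,\tag{6.1}$$

where $h^*$ is the convex conjugate of $h$. By the divergence theorem and density of smooth functions, the flux

$$c(\phi)=\int_\Omega\big(\phi^x(x,u)\cdot\nabla u-\phi^t(x,u)\big)\,dx$$

is the same for all $u\in H^1(\Omega;[0,1])$. Fenchel's inequality gives $c(\phi)\le F(u)$. A *calibration* is an admissible field with $c(\phi)=F_*$. Given a calibration, equality in Fenchel's inequality shows that every global minimizer satisfies

$$\nabla h(\nabla u(x))=\phi^x(x,u(x)),\tag{6.2}$$

provided $h$ is differentiable.

**Theorem 6.1.** *Let $h\in C^3(\mathbb R^d)$ be even, with $\mu I\le D^2h\le\mu^{-1}I$ for some $\mu>0$. Let $g$ and $g_t$ be Lipschitz on $\mathbb T^d\times[0,1]$, with $g_t(x,0)\le0\le g_t(x,1)$. Then there is a calibration whose Lipschitz constant is bounded in terms of $d$, $h$, and the Lipschitz constants of $g$ and $g_t$ alone. Under these hypotheses a $C^1$ calibration need not exist.*

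*Proof.* Constants $C$ depend only on the listed quantities.

*Step 1: extension.* For $0\le r\le1$, set

$$g(x,1+r)=g(x,1)+g_t(x,1)\Big(r-\frac{r^2}2\Big),\qquad g(x,-r)=g(x,0)-g_t(x,0)\Big(r-\frac{r^2}2\Big).$$

By the sign conditions and $h\ge h(0)$, truncation to $[0,1]$ does not increase $F$. So $F\ge F_*$ on functions with values in $[-1,2]$. Since $g_t$ vanishes at $t=-1$ and $t=2$, repeated even reflection in these levels extends $g$ to $\mathbb T^d\times\mathbb R$. Both $g$ and $g_t$ remain Lipschitz.

*Step 2: an ordered solution.* For $L\ge1$, minimize

$$\int_0^L\Big(F(U(s))+\tfrac12\|\partial_sU(s)\|^2\Big)ds$$

over $H^1$ functions with values in $[-1,2]$ such that $U(0)=-1$ and $U(L)=2$. The minimizers form a nonempty weakly compact set. Choose one with least integral. By Lemma 4.2, after rescaling, $U^-$ is also a minimizer. Since $U^-\le U$, the two coincide, and $\partial_sU\ge0$.

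If $g$ is continued outside $[-1,2]$ by its end values, it is still $C^{1,1}$ in $t$, and truncation shows that $U$ is an unconstrained minimizer. Hence $U$ is a weak solution of

$$\operatorname{div}_x\nabla h(\nabla_xU)+\partial_s^2U=g_t(x,U).\tag{6.3}$$

Extend $U$ by repeated odd reflection about its boundary values at $s=0$ and $s=L$. Because $h$ is even, the result solves (6.3) on $\mathbb T^d\times\mathbb R$, with the reflected $g$ of Step 1. It is nondecreasing in $s$, and $U(s+2L)=U(s)+6$. Its oscillation on balls of any fixed radius is bounded independently of $L$.

*Step 3: estimates.* Let $H$ be the block diagonal matrix with blocks $D^2h(\nabla_xU)$ and 1. By difference quotients, $U\in H^2_{\rm loc}$, and each first derivative $\partial_iU$ solves

$$\operatorname{div}(H\nabla\partial_iU)=\partial_i\big(g_t(x,U)\big).$$

The Caccioppoli inequality and the De Giorgi–Nash–Moser estimate [16, Theorem 8.24] bound $\nabla U$ in $C^{0,\gamma}$ for some $\gamma>0$. Then $H$ and $g_t(x,U)$ are bounded in $C^{0,\gamma}$. The interior Schauder estimates in divergence form [16, section 8.11] give

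$$\|\nabla U\|_{C^{1,\gamma}}\le C.\tag{6.4}$$

The function $m=\partial_sU\ge0$ solves $\operatorname{div}(H\nabla m)=bm$ with $|b|\le C$, because $g_t$ is Lipschitz. Harnack's inequality [16, Theorem 8.20] gives $\sup_{B_1(\xi)}m\le Cm(\xi)$ at every point $\xi$. In particular $m>0$. The interior gradient estimate [16, Theorem 8.32] gives $|\nabla m(\xi)|\le C\sup_{B_1(\xi)}m$. Hence

$$|\nabla m|\le Cm.\tag{6.5}$$

*Step 4: the field.* The map $(x,s)\mapsto(x,U(x,s))$ is a diffeomorphism of $\mathbb T^d\times\mathbb R$. Put $z=\nabla h(\nabla_xU)$, and define $\phi_L$ at the point $(x,t)=(x,U(x,s))$ by

$$\phi_L^x=z,\qquad\phi_L^t=h^*(z)-g(x,t)+\tfrac12m^2.\tag{6.6}$$

The inequality in (6.1) holds, and its slack is the energy density of the springs.

The derivatives with respect to $t$, and to $x$ at fixed $t$, are $m^{-1}\partial_s$ and $\nabla_x-m^{-1}(\nabla_xU)\,\partial_s$. Since $\partial_s\nabla U=\nabla m$, estimates (6.4) and (6.5) show that $\nabla_xU$ and $m$ are bounded and $C$-Lipschitz as functions of $(x,t)$. Thus the fields $\phi_L$ are uniformly bounded and $C$-Lipschitz. Using $\partial_sh^*(z)=\nabla_xU\cdot\partial_sz$ and (6.3), we find

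$$\operatorname{div}\phi_L=\operatorname{div}_xz-\frac{\nabla_xU\cdot\partial_sz}m+\frac{\nabla_xU\cdot\partial_sz}m-g_t+\partial_sm=0.$$

So the restriction of $\phi_L$ to $\mathbb T^d\times[0,1]$ is admissible.

Its flux can be computed on any sheet. For $0\le s\le L$ this gives

$$c(\phi_L)=F(U(s))-\tfrac12\|m(s)\|^2\ge F_*-\tfrac12\|m(s)\|^2.$$

We have $\int_0^L\|m(s)\|^2ds\le3\sup m\le C$. Averaging in $s$ yields $c(\phi_L)\ge F_*-C/L$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $\mathbb T^d\times[0,1]$ as $L\to\infty$. The limit is a $C$-Lipschitz calibration.

*Step 5: optimality.* Let $h(p)=|p|^2/2$. Take a smooth, positive, nonconstant function $\psi$ on $\mathbb T^d$. Put $q=\Delta\psi/\psi$ and

$$g(x,t)=\tfrac12q(x)\,(t-\tfrac12)_+^2+(\max|q|)\,(t-\tfrac34)_+^2 .$$

The hypotheses hold. The identity $\int(|\nabla v|^2+qv^2)=\int\psi^2|\nabla(v/\psi)|^2$, applied to $v=(u-\frac12)_+$, shows that $F\ge0$. The constants in $[0,\frac12]$ have zero energy, and so do the functions $\frac12+a\psi$ for small $a\ge0$. By (6.2), every calibration satisfies

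$$\phi^x(x,t)=(t-\tfrac12)_+\frac{\nabla\psi(x)}{\psi(x)}$$

near $t=\frac12$. This field is not $C^1$. ∎

*Remark 6.2.* The existence statement also holds on a rectangle with natural boundary conditions if $h$ is even in each coordinate. Reflect $g$ to a flat torus, which leaves the minimum energy per unit volume unchanged. Then average the calibration over the reflections. The normal component of the average vanishes on the sides of the rectangle.

## 7. Conclusion.

For scalar variational models with convex regularization, the extra dimension of [25] can be used to remove the spurious critical points of the energy while keeping the original unknowns. Local descent on an ordered, elastically coupled stack then approaches the global minimum value, with dimension-free bounds when the energy is semiconvex. For the regular models of section 6, the stack also produces an optimal dual field with the best possible regularity.

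We have not run numerical experiments, and we do not claim that the exponents of Theorem 5.1 improve on those of convex relaxation. It remains open whether another coupling, or further descent on the individual sheets, can reduce the number of sheets below order $\delta^{-2}$ for accuracy $\delta$.
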